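\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CFL}{\mathrm{CFL}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Minimum Average Rate of Error Correcting Coded Caching over All Prefetching Schemes, for Small Buffers and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files serves $K\ge N$ users over a link that may corrupt $\delta$ symbols. Karat, Thomas and Rajan found the best linear delivery for one fixed prefetching scheme, that of Chen, Fan and Letaief (CFL), at cache size $M=1/K$. We minimize the average rate under uniform demands over all prefetching and delivery schemes, linear or not. When the field is large enough, or $\delta=0$, we find the exact minimum in two ranges. For $M\le 1/K$, CFL prefetching is optimal if the Stirling numbers satisfy $S(K,N)\ge (N-1)S(K,N-1)$, as they do for $K\ge 2N\ln N$. This condition is also necessary once a cache holds $N$ symbols. For $K\ge 8N\ln K$ and suitably divisible file lengths, a new scheme is optimal at $M=1/t$ for every integer $t$ with $K-K/(6N)\le t<K$. Combined with CFL prefetching, it is optimal throughout $1/K\le M\le 1/(K-1)$. For binary symbols and fixed $N$ and $\delta$, these minima are determined up to a bounded number of transmissions. For $M\le 1/K$ and every field, we also express the minimum peak rate over all schemes by the length of a shortest classical code.
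\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, each of $K$ users stores the equivalent of $M$ files before knowing which of the $N$ files it will request. Once the requests are known, a single broadcast has to complete all the requested files. For $N\le K$ and $M\le 1/K$, the coded prefetching scheme of Chen, Fan and Letaief (CFL) \cite{CFL} minimizes the peak rate over a noiseless link.

Karat, Thomas and Rajan \cite{KTR0} introduced the version in which up to $\delta$ transmissions are corrupted. In \cite{KTR} they showed that, with CFL prefetching, no linear delivery is shorter than the CFL delivery followed by a shortest linear error correcting code. This gives the average rate
\begin{equation}
\frac1F\,\E_{\bd}\,N_q[\kappa(\bd),2\delta+1],
\label{eq:source}
\end{equation}
where $F$ is the number of symbols in a file and $\kappa(\bd)$ is the noiseless CFL delivery length for the demand $\bd$. The journal version \cite{KTR2} adds a prefetching scheme of G\'omez-Vilardeb\'o \cite{GV}, and similar results hold for shared caches \cite{KDTR} and decentralized placement \cite{KR}. These optimality results fix the prefetching and take the delivery to be linear. They do not determine the minimum average rate $R^*(\delta)$ over all prefetching schemes, which is defined in \cite{KTR0,KTR}.

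This minimum is open in general even for $\delta=0$. Yu, Maddah-Ali and Avestimehr found the best average rate with uncoded prefetching \cite{YMA1}. For arbitrary prefetching they determined it within a factor of $2.00884$, and exactly in some cases, including two users, and at most five users as $N\to\infty$ \cite{YMA2}. In those cases uncoded prefetching is optimal. The exact results for coded prefetching with small buffers in \cite{CFL,GV,VRJ} concern the peak rate, and \cite{SGZT,NR} consider restricted sets of demands. We know of no earlier exact value of the minimum average rate for small positive $M$ with $K>N\ge2$. The difficulty is that different demands favor different cache contents, so they have to be bounded jointly.

Our contributions, for $2\le N\le K$ and uniform demands, are listed below. In the first two items, either $\delta=0$ or the field size is at least $NF+2\delta$.
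\begin{itemize}
\item For $M\le1/K$, CFL prefetching attains $R^*(\delta)$ if $S(K,N)\ge(N-1)S(K,N-1)$. If this condition fails and a cache holds at least $N$ symbols, it does not (Theorem \ref{thm:main}(a)).
\item For $K\ge8N\ln K$ and suitably divisible $F$, we determine $R^*(\delta)$ beyond the range of the CFL scheme: on the interval $[1/K,1/(K-1)]$, and at $M=1/t$ for all integers $K-K/(6N)\le t<K$ (Theorem \ref{thm:main}(b)). This needs a new converse (Section \ref{sec:beyond}) and a new scheme (Section \ref{sec:scheme}).
\item Over $\F_2$, the minima in the two cases above equal $R^*(0)+(\delta\log_2F)/F+O(1/F)$ for fixed $N$ and $\delta$ (Corollary \ref{cor:binary}).
\item For every field, every $\delta$ and $M\le1/K$, the rate \eqref{eq:source} is the minimum over all linear prefetching and delivery schemes once $K\ge N\ln((\delta+1)N^2)$ (Theorem \ref{thm:allq}). For the peak rate, CFL prefetching is optimal among all schemes without this condition on $K$ (Corollary \ref{cor:peak}).
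\end{itemize}

We write $[K]=\{1,\dots,K\}$, and $\ind\{\cdot\}$ for an indicator. The Stirling number $S(K,s)$ counts the partitions of $[K]$ into $s$ nonempty classes. The least length of a linear code over $\F_q$ with dimension $k$ and distance at least $d$ is $N_q[k,d]$. The least length of an arbitrary code with $q^k$ words and distance at least $d$ is $\widetilde N_q[k,d]$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Background}
This section fixes the model and collects the codes and the earlier caching schemes that we use.

\subsection{Error Correcting Coded Caching}
Throughout, $2\le N\le K$. The library is $X=(X_1,\dots,X_N)$ with $X_n\in\F_q^F$. A cache holds $m=MF$ symbols, where $m$ is an integer and $0\le m<F$. A prefetching scheme $\cM$ consists of arbitrary maps $Y_k:\F_q^{NF}\to\F_q^m$, $k\in[K]$. A delivery of length $L$ for the demand $\bd\in[N]^K$ is a map $\phi:\F_q^{NF}\to\F_q^L$, and each output symbol is one transmission. The delivery is \emph{$\delta$-error correcting} if, for every library $x$, each user $k$ can compute $x_{d_k}$ from $\bd$, $Y_k(x)$ and any word within Hamming distance $\delta$ of $\phi(x)$.

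Let $L(\cM,\bd,\delta)$ be the least length of such a delivery. For given $q,F,m$, and with $\bd$ uniform on $[N]^K$, put
\[
R^*(\delta)=\frac1F\min_{\cM}\E_{\bd}\,L(\cM,\bd,\delta),\qquad
R^*_{\mathrm{worst}}(\delta)=\frac1F\min_{\cM}\max_{\bd}L(\cM,\bd,\delta).
\]
A scheme is \emph{linear} if all its caching and delivery maps are $\F_q$-linear.

For a demand $\bd$, let $N_e$ be the number of distinct requested files and $K_n$ the number of users requesting file $n$. Put $\mu=\min_nK_n$ and $\nu=\max_nK_n$. The demand is \emph{full} if $N_e=N$. We write
\[
p_s=\Pr(N_e=s)=\frac{N!\,S(K,s)}{(N-s)!\,N^K}.
\]
For $c\ge1$ we will use the condition
\begin{equation}
S(K,N)\ge c\,(N-1)S(K,N-1),\quad\text{equivalently}\quad p_N\ge c\,(N-1)p_{N-1}.
\label{eq:stirling}
\end{equation}
It holds whenever $K\ge N\ln(cN^2)$. Indeed, in that case $1-p_N\le Ne^{-K/N}\le 1/(cN)$, so $p_N\ge1-1/N\ge c(N-1)(1-p_N)$.

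\subsection{Index Coding and Error Correction}
For fixed $\cM$ and $\bd$, delivery is an index coding problem, and the following observations are standard \cite{DSC,ByC}. Call two libraries $x,x'$ \emph{confusable} if $Y_k(x)=Y_k(x')$ and $x_{d_k}\ne x'_{d_k}$ for some $k$. A delivery is $\delta$-error correcting exactly when it maps confusable libraries to words at distance at least $2\delta+1$. In particular, a noiseless delivery of length $k$ can be concatenated with a classical code to give length $\widetilde N_q[k,2\delta+1]$, or $N_q[k,2\delta+1]$ if linearity is to be kept. Reed--Solomon codes and shortened BCH codes \cite{MS} give
\begin{equation}
N_q[k,2\delta+1]=k+2\delta\quad(q\ge k+2\delta),\qquad
N_2[k,2\delta+1]\le k+\delta\log_2k+O_\delta(1).
\label{eq:codes}
\end{equation}

\begin{lem}
\label{lem:step}
Let $f(k)$ be either $N_q[k,2\delta+1]$ or $\widetilde N_q[k,2\delta+1]$. Then $1\le f(k+1)-f(k)\le\delta+1$ for $k\ge1$.
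\end{lem}
\begin{IEEEproof}
The lower bound follows by shortening. For the upper bound, take an optimal code $\mathcal C$ with $q^k$ words and a vector $v$ of the same length and of weight $\delta$. Form the words $(c+\lambda v,\lambda,\dots,\lambda)$, with $c\in\mathcal C$, $\lambda\in\F_q$ and $\delta+1$ appended symbols. Distinct words with the same $\lambda$ are at distance at least $2\delta+1$. Words with different $\lambda$ differ in all appended positions and in at least $\delta$ others. The construction preserves linearity.
\end{IEEEproof}

For linear prefetching, call a subspace $V$ of $\F_q^{NF}$ \emph{admissible} for $\bd$ if, for every $k$ and $v\in V$, the equality $Y_k(v)=0$ implies $v_{d_k}=0$. A surjective linear map with kernel $V$ is then a noiseless delivery of length $NF-\dim V$.

\subsection{Known Schemes with Coded Prefetching}
\label{sec:blocks}
Schemes can be run side by side on disjoint blocks of the files. File lengths, cache sizes and noiseless delivery lengths then add. The \emph{saving} of a block with $F$ symbols per file is $FN_e$ minus its delivery length. Sending the requested files gives saving $0$, and this is done whenever no other delivery is specified. We use two known blocks, and verify them briefly so that they are available over every field.

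\begin{itemize}
\item \emph{The CFL block} \cite{CFL,GV} has $F=K$, $m=1$ and $Y_k=\sum_nX_{n,k}$. For a full demand, the libraries $v_{n,k}=c_n\ind\{d_k=n\}$, $c\in\F_q^N$, form an admissible space, because $Y_k(v)=c_{d_k}$. The saving is $N$.

\item \emph{The GV block} is the case $g=N-1$ of \cite[Theorem 1]{GV}. It has $F=K(N-1)$ and $m=N$. File $n$ consists of symbols $X_{n,k,u}$ with $k\in[K]$ and $u\in[N]\setminus\{n\}$. User $k$ stores $Y_{k,u}=\sum_{n\ne u}X_{n,k,u}$ for each $u\in[N]$.

For a full demand and an $N\times N$ matrix $Z$ of trace zero, let $v_{n,k,u}$ be $Z_{n,u}$ if $n=d_k$, be $Z_{n,n}$ if $u=d_k$, and be $0$ otherwise. Then $Y_k(v)$ is row $d_k$ of $Z$ with the diagonal entry negated, and $v_n$ depends only on row $n$. These libraries form an admissible space of dimension $N^2-1$, so the saving is $N^2-1$.

If $u$ is the only unrequested file, use the CFL delivery on the symbols $X_{n,k,u}$, $n\neq u$, and send the other requested symbols uncoded. The saving is $N-1$.
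\end{itemize}

For $M\le1/K$, the prefetching $\cM_{\CFL}$ consists of $m$ CFL blocks and $F-Km$ uncached symbols of each file. Its delivery length and average rate are
\begin{equation}
\kappa(\bd)=FN_e-Nm\,\ind\{N_e=N\},\qquad
R_{\CFL}(M)=\frac{\E\,\kappa(\bd)}{F}=\E[N_e]-Np_NM.
\label{eq:kappa}
\end{equation}
We keep \eqref{eq:kappa} as notation when $M>1/K$. The cases treated in \cite{KTR} are $(F,m)=(N,1)$ for $K=N$ and $(F,m)=(NK,N)$ for $K>N$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Arbitrary Prefetching}
Fix any $\cM$. Let $X$ be uniform, and take entropies to base $q$. For each $\bd$, let $T_{\bd}$ be any finite random variable, jointly distributed with $X$, such that
\begin{equation}
H(X_{d_k}\mid Y_k,T_{\bd})=0\quad\text{for all }k\in[K].
\label{eq:decode}
\end{equation}
We bound the mean of $J(\bd)=I(X;T_{\bd})$. Later $T_{\bd}$ will be a punctured or a corrupted broadcast.

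As in \cite{YMA2}, we average entropies over labels. Let $h(i,j)$ be the mean of $H(Y_U\mid X_W)$ over all sets $U$ of $i$ users and $W$ of $j$ files. For $i<K$, the difference $g(i,j)=h(i+1,j)-h(i,j)$ is the mean of $H(Y_k\mid Y_U,X_W)$ with $k\notin U$. It lies in $[0,m]$ and is nonincreasing in each argument. Hence the sequences
\[
e_i=m-g(i,i)\quad(0\le i<N),\qquad y_i=m-g(i,N-1)\quad(0\le i<K)
\]
are nonnegative and nondecreasing, and $e_i\le y_i$ for $i<N$. Given $N-1$ files, all caches are functions of the remaining file. Therefore
\begin{equation}
\sum_{i=0}^{t}y_i=(t+1)m-h(t+1,N-1)\ge(t+1)m-F\qquad(0\le t<K).
\label{eq:budget}
\end{equation}

\subsection{The Bound for $M\le 1/K$}
Let $k_1,\dots,k_s$ be users whose requests $n_i=d_{k_i}$ are distinct, and put
\begin{equation}
A=\sum_{i=1}^sH(X_{n_i}\mid Y_{k_1},\dots,Y_{k_i},X_{n_1},\dots,X_{n_{i-1}}).
\label{eq:A}
\end{equation}
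For $s\ge1$ we have $F-m\le A\le sF$. Moreover $J(\bd)\ge A$, which is the bound of \cite[Lemma 2]{YMA2}. To see it, expand $I(Y_{k_1},X_{n_1},\dots,Y_{k_s},X_{n_s};T_{\bd})\le J(\bd)$ by the chain rule, keep the terms belonging to the files, and use \eqref{eq:decode}. The next lemma lets $A$ take the place of the generalized independence number of \cite{KTR}, even for nonlinear caches.

\begin{lem}
\label{lem:clique}
There are at least $q^A$ pairwise confusable libraries. If $\cM$ is linear, then $A$ is an integer and the libraries can be chosen to form a subspace of dimension $A$.
\end{lem}
\begin{IEEEproof}
We prove the first claim by induction on $s$, for an arbitrary distribution of $X$ and with libraries taken from its support. For $s=0$ a single library suffices. For $s\ge1$, every term of \eqref{eq:A} is conditioned on $Y_{k_1}$. We may therefore condition on a value of $Y_{k_1}$ without decreasing $A$. Having done so, let $P(w)=\Pr(X_{n_1}=w)$. For $P(w)>0$, let $A_w$ be the quantity \eqref{eq:A} for the users $k_2,\dots,k_s$ given $X_{n_1}=w$. Induction gives at least $q^{A_w}$ pairwise confusable libraries with $x_{n_1}=w$. Libraries belonging to different $w$ are confusable through user $k_1$. By the weighted arithmetic--geometric mean inequality, their total number is at least
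\[
\sum_wP(w)\frac{q^{A_w}}{P(w)}\ge q^{H(X_{n_1})+\sum_wP(w)A_w}=q^A.
\]

Now let $\cM$ be linear. Let $V_i$ be the common kernel of the conditioning variables in the $i$th term of \eqref{eq:A}, and let $V_i'=\{v\in V_i:v_{n_i}=0\}$. That term equals the dimension of a complement $G_i$ of $V_i'$ in $V_i$. Since $V_{i+1}\subseteq V_i'$, the sum of the $G_i$ is direct. A nonzero vector of this sum whose first nonzero component is in $G_i$ lies in $V_i\setminus V_i'$. It thus has $Y_{k_i}(v)=0$ and $v_{n_i}\ne0$.
\end{IEEEproof}

Since the files are independent, the $i$th term of \eqref{eq:A} is
\[
F-H(Y_{k_1},\dots,Y_{k_i}\mid X_{n_1},\dots,X_{n_{i-1}})+H(Y_{k_1},\dots,Y_{k_i}\mid X_{n_1},\dots,X_{n_i}).
\]
Regrouping the sum gives
\begin{equation}
A=sF-\sum_{i=1}^sH(Y_{k_i}\mid Y_{k_1},\dots,Y_{k_{i-1}},X_{n_1},\dots,X_{n_{i-1}})+H(Y_{k_1},\dots,Y_{k_s}\mid X_{n_1},\dots,X_{n_s}).
\label{eq:tele}
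\end{equation}
In particular $A\ge s(F-m)$. Let $\bar A_s$ be the mean of $A$ over all lists of $s$ distinct users and $s$ distinct files. By \eqref{eq:tele}, $\bar A_s=sF-\sum_{i=0}^{s-1}g(i,i)+h(s,s)$. Here $h(N,N)=0$, and $h(s,s)=\sum_{i=0}^{s-1}g(i,s)\ge s\,g(s,s)$ for $s<N$. Hence
\begin{equation}
\bar A_N-N(F-m)=\sum_{i=0}^{N-1}e_i,\qquad
sF-\bar A_s\le\sum_{i=0}^{s-1}(e_s-e_i)\le s\,y_s\quad(1\le s<N).
\label{eq:Abar}
\end{equation}

\begin{exmp}
For $N=2$, \eqref{eq:Abar} gives $\bar A_1\ge F-(e_1-e_0)$ and $\bar A_2=2(F-m)+e_0+e_1$. Whatever a scheme gains over CFL when all users request the same file, it loses at least as much when both files are requested. The second event has probability at least $1/2$, so there is no gain on average.
\end{exmp}

For general $N$, the two effects are balanced by condition \eqref{eq:stirling}.

\begin{thm}
\label{thm:balance}
Suppose that \eqref{eq:stirling} holds for some $c\ge1$. Then $c(1-p_N)\le p_N$, and
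\begin{equation}
c\sum_{s=1}^{N-1}p_s(sF-\bar A_s)\le p_N\big(\bar A_N-N(F-m)\big).
\label{eq:balance}
\end{equation}
Consequently $\E J(\bd)\ge F R_{\CFL}(M)$.
\end{thm}
\begin{IEEEproof}
The positive sequence $S(K,s)$, $1\le s\le K$, is log-concave \cite{Lieb}. As $S(K,N)\ge S(K,N-1)$, it is nondecreasing up to $s=N$, and so is $p_s$. Thus
\[
c\sum_{s=i}^{N-1}p_s\le c(N-i)p_{N-1}\le\frac{N-i}{N-1}\,p_N\qquad(1\le i<N).
\]
The case $i=1$ is the first claim. Put $a_i=e_i-e_{i-1}\ge0$. By \eqref{eq:Abar}, $sF-\bar A_s\le\sum_{i=1}^sia_i$. The left side of \eqref{eq:balance} is therefore at most
\[
\sum_{i=1}^{N-1}ia_i\,\frac{N-i}{N-1}\,p_N\le p_N\sum_{i=1}^{N-1}(N-i)a_i\le p_N\sum_{i=0}^{N-1}e_i,
\]
which is the right side.

Finally, draw $\bd$ and then a uniformly random list of $N_e$ users with distinct requests. Given $N_e=s$, the resulting pair of a user list and a file list is uniform by symmetry. So $\E J\ge\E A=\sum_sp_s\bar A_s$, and \eqref{eq:balance} with $c=1$ gives the last claim.
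\end{IEEEproof}

\subsection{The Bound for $M>1/K$}
\label{sec:beyond}
When $Km>F$, \eqref{eq:budget} forces some $y_i$ to be positive. The cost of this is measured by a covering program. For a full demand $\bd$ and $1\le t<K$, let $\tau_t(\bd)$ be the minimum of $z_1+\dots+z_N$ over nonnegative reals satisfying
\begin{equation}
z_n+\sum_{i\in U}z_{d_i}\ge1\quad\text{for every $n\in[N]$ and every set $U$ of $t$ users, none of whom requests $n$.}
\label{eq:LP}
\end{equation}
Put $\tau_t(\bd)=0$ if $\bd$ is not full, and let
\[
C_t=\E\,\tau_t(\bd).
\]
If $\mu>K-t$, there are no constraints and $\tau_t=0$. In the remaining case,
\begin{equation}
\frac1\nu\le\tau_t(\bd)\le\frac{N}{t+1}\qquad(1\le\mu\le K-t).
\label{eq:taubounds}
\end{equation}
Indeed, every coefficient in \eqref{eq:LP} is at most $\nu$, and the constant vector $z_n=1/(t+1)$ is feasible. For $t=K-1$ and $\mu=1$, the only constraint is $\sum_nK_nz_n\ge1$. Hence
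\begin{equation}
C_{K-1}=\E\big[\ind\{\mu=1\}/\nu\big].
\label{eq:CK}
\end{equation}

Let $\bar J(\bd)$ be the mean of $J$ over all relabelings of the users and the files in $\bd$. Then $\E\bar J=\E J$.

\begin{lem}
\label{lem:cover}
For a full demand $\bd$ and $N-1\le j<K$, we have $\bar J(\bd)\ge\kappa(\bd)+y_j\tau_j(\bd)$.
\end{lem}
\begin{IEEEproof}
Write $T=T_{\bd}$, and put
\[
\varepsilon_n=m-H(X_n\mid T),\qquad \gamma=\sum_nH(X_n\mid T)-H(X\mid T)\ge0.
\]
By \eqref{eq:decode}, $m\ge H(Y_i\mid T)=H(X_{d_i}\mid T)+H(Y_i\mid X_{d_i},T)$ for every user $i$. Thus
\begin{equation}
0\le H(Y_i\mid X_{d_i},T)\le\varepsilon_{d_i}.
\label{eq:leak}
\end{equation}
In particular all $\varepsilon_n$ are nonnegative. Let $X_{-n}$ denote the files other than $n$. Subadditivity gives
\[
H(X_n\mid X_{-n},T)\ge H(X\mid T)-\sum_{n'\ne n}H(X_{n'}\mid T)=m-\varepsilon_n-\gamma.
\]
Let user $k$ request $n$, and let $U$ be a set of $j$ users who do not. By \eqref{eq:decode} and \eqref{eq:leak},
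\begin{align*}
H(Y_k\mid Y_U,X_{-n})&\ge H(X_n\mid Y_U,X_{-n},T)\\
&\ge H(X_n\mid X_{-n},T)-H(Y_U\mid X_{-n},T)
\ge m-\varepsilon_n-\gamma-\sum_{i\in U}\varepsilon_{d_i}.
\end{align*}
Put $\zeta_n(\bd)=\varepsilon_n+\gamma/N\ge0$. Since $j+1\ge N$, we obtain
\begin{equation}
\zeta_n+\sum_{i\in U}\zeta_{d_i}\ge m-H(Y_k\mid Y_U,X_{-n}),\qquad
\sum_n\zeta_n=Nm-H(X\mid T)=J(\bd)-\kappa(\bd).
\label{eq:zeta}
\end{equation}

For permutations $\rho$ of $[K]$ and $\sigma$ of $[N]$, let $\bd^{\rho,\sigma}$ be the demand in which user $\rho(i)$ requests $\sigma(d_i)$. Let $z_n$ be the mean of $\zeta_{\sigma(n)}(\bd^{\rho,\sigma})$ over all $\rho,\sigma$. Apply \eqref{eq:zeta} to $\bd^{\rho,\sigma}$, $\sigma(n)$, $\rho(k)$ and $\rho(U)$, and average. This gives $z_n+\sum_{i\in U}z_{d_i}\ge y_j$ for all $n$ and $U$ as above, and $\sum_nz_n=\bar J(\bd)-\kappa(\bd)$. The claim follows from the definition of $\tau_j$ by scaling.
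\end{IEEEproof}

Put $w_j=\E[\ind\{\mu=K-j\}/\nu]$ for $0\le j<K$. Call an integer $t$ with $N\le t<K$ \emph{regular} if
\begin{equation}
\sum_{i=j}^{t-1}w_i\ge(t-j)C_t+\sum_{s=j}^{N-1}s\,p_s\qquad\text{for all }0\le j<t,
\label{eq:regular}
\end{equation}
where the last sum is empty for $j\ge N$. This condition involves only $N$, $K$ and $t$.

\begin{exmp}
\label{ex:26}
Let $N=2$, $K=6$ and $t=5$. Of the $64$ demands, $2$, $12$, $30$ and $20$ have $\mu=0,1,2$ and $3$ respectively. In units of $1/64$ we have $p_1=2$, $C_5=12/5$, $w_4=15/2$ and $w_3=20/3$. For $j=4$, \eqref{eq:regular} reads $15/2\ge12/5$. For $j\le3$, its left side is $85/6$ and its right side is at most $14$. So $t=5$ is regular.
\end{exmp}

\begin{thm}
\label{thm:beyond}
If $t$ is regular, then every prefetching scheme satisfies
\[
\E J(\bd)\ge F R_{\CFL}(M)+\big((t+1)m-F\big)C_t.
\]
\end{thm}
\begin{IEEEproof}
We bound $\bar J-\kappa$ on three classes of demands.
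\begin{itemize}
\item If $N_e=s<N$, then $\bar J-\kappa\ge\bar A_s-sF\ge-sy_s$ by \eqref{eq:Abar}.
\item If $1\le\mu\le K-t$, then $\bar J-\kappa\ge y_t\tau_t$ by Lemma \ref{lem:cover}.
\item If $\mu=K-j$ with $j<t$, the demand is full and so $j\ge N-1$. Lemma \ref{lem:cover} and \eqref{eq:taubounds} give $\bar J-\kappa\ge y_j/\nu$.
\end{itemize}
Since $t\ge N$, taking expectations yields
\[
\E J-\E\kappa\ge C_t\sum_{j=0}^ty_j+\sum_{j=0}^{t-1}b_jy_j,\qquad b_j=w_j-C_t-jp_j\ind\{j<N\}.
\]
By \eqref{eq:regular}, all tail sums $\sum_{i=j}^{t-1}b_i$ are nonnegative. With $y_{-1}=0$, we get $\sum_{j<t}b_jy_j=\sum_{j<t}(y_j-y_{j-1})\sum_{i=j}^{t-1}b_i\ge0$. Now apply \eqref{eq:budget}.
\end{IEEEproof}

\begin{lem}
\label{lem:regular}
If $K\ge8N\ln K$, then every integer $t$ with $K-K/(6N)\le t<K$ is regular. This range contains $K-1$.
\end{lem}
\begin{IEEEproof}
Put $a=K/N$, $r=K-t$ and $u=\lfloor a/2\rfloor$. From $K\ge16\ln K$ and $K\geq 2$ we get $K\ge68$, so $a\ge8\ln K>33$. Thus $r=1$ is allowed. For $1\le r\le a/6$ we have
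\[
r+1\le a/5,\qquad u-r-1\ge a/4,\qquad t\ge11K/12,\qquad t>K-u\ge N.
\]
Let $\beta_i=\Pr(K_1=i)$. For $1\le i\le a$,
\[
\frac{\beta_i}{\beta_{i-1}}=\frac{K-i+1}{i(N-1)}\ge\frac ai.
\]
This ratio is at least $5$ for $i\le r+1$ and at least $2$ for $i\le u$. Hence
\begin{equation}
\sum_{i=0}^r\beta_i\le\frac{\beta_{r+1}}4,\qquad \beta_u\ge2^{a/4}\beta_{r+1}\ge K\beta_{r+1}.
\label{eq:beta}
\end{equation}

Condition on $K_1=i$, where $1\le i\le u$. Each other $K_n$ is then binomial, with mean between $a$ and $aN/(N-1)$. The Chernoff bound gives $\Pr(K_n\le a/2)\le e^{-a/8}\le1/K$. The event $K_n\ge3a$ is impossible for $N=2$. For $N\ge3$ its probability is at most $2^{-3a}\E\,2^{K_n}\le2^{-3a}e^{3a/2}\le1/K$. So all the other $K_n$ lie in $(a/2,3a)$ with conditional probability at least $1-2/a\ge0.9$. In that event $\mu=i$, $\nu\le3a$, and file $1$ is the unique least requested file. Adding the $N$ disjoint events of this kind, one for each file, we find
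\begin{equation}
w_{K-i}\ge\frac{0.9N\beta_i}{3a}=\frac{0.3N^2\beta_i}{K}\qquad(1\le i\le u).
\label{eq:w}
\end{equation}

On the other hand, \eqref{eq:taubounds} and the union bound give
\[
C_t\le\frac{N^2}{t+1}\sum_{i=1}^r\beta_i,\qquad \sum_{s<N}sp_s\le N(1-p_N)\le N^2\beta_0.
\]
Together with \eqref{eq:beta} and \eqref{eq:w}, these imply
\[
C_t\le\frac3{11}\cdot\frac{N^2\beta_{r+1}}K\le w_{K-i}\quad(r<i\le u),\qquad
tC_t+\sum_{s<N}sp_s\le\frac{N^2\beta_{r+1}}4\le w_{K-u}.
\]
For $j>K-u$, the last sum in \eqref{eq:regular} is empty, and the first inequality proves \eqref{eq:regular} term by term. For $j\le K-u$, the left side of \eqref{eq:regular} contains $w_{K-u}$, and the second inequality applies.
\end{IEEEproof}

The chain of caches conditioned on $N-1$ files also appears in the peak rate converse of \cite{VRJ}, and Lemma \ref{lem:cover} resembles the cut-set argument for regenerating codes \cite{Dim}. The next section shows that the quantity $\tau_t$ can be attained.

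%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Prefetching Scheme for $M=1/t$}
\label{sec:scheme}
We encode each file with an MDS code of dimension $t$, and let user $k$ store the sum of the $k$th code symbols. MDS-coded variants of CFL prefetching are known; in \cite{NR} one attains the rate $N(1-M)$ when all files are requested equally often. The new point is the treatment of demands with $\mu\le K-t$. For these, the part of a rarely requested file that the broadcast leaves undetermined disturbs the caches of other users. We confine this disturbance to a small subspace of each cache, in the spirit of interference alignment \cite{CJ}. To make the alignment exact, we borrow evaluation points of distinct prime degrees from the work of Tamo, Ye and Barg on repairing Reed--Solomon codes \cite{TYB}.

\begin{exmp}
In Example \ref{ex:26}, let five users request file $1$ and one user request file $2$. The optimum of \eqref{eq:LP} is $z=(1/5,0)$. The scheme below leaves $m$ symbols of file $2$ undetermined, and these occupy only one fifth of each of the other five caches. The rest of those caches resolves $4m/5$ symbols of file $1$. The saving is $9m/5=m(N-\tau_5)$.
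\end{exmp}

\begin{thm}
\label{thm:scheme}
For $1\le t<K$ there is a positive integer $\ell_0=\ell_0(N,K,t)$ with the following property. For every $q$ and every positive multiple $\ell$ of $\ell_0$, there is a linear prefetching scheme with $F=t\ell$ and $m=\ell$ that has, for every $\bd$, a linear noiseless delivery of length $\kappa(\bd)+\ell\,\tau_t(\bd)$.
\end{thm}
\begin{IEEEproof}
For each full demand fix a rational optimal solution $z$ of \eqref{eq:LP}. Its entries are at most $1$, since lowering a larger entry to $1$ keeps it feasible. Let $b$ be a common denominator of all these solutions. Choose distinct primes $\pi_{n,k}>t$ for $n\in[N]$ and $k\in[K]$, and set $\ell_0=b\prod_{n,k}\pi_{n,k}$.

\emph{Prefetching.} Let $\mathbb L=\F_{q^\ell}$, and choose $\theta_{n,k}\in\mathbb L$ of degree $\pi_{n,k}$ over $\F_q$. Identify file $n$, $\F_q$-linearly, with a polynomial $f_n$ over $\mathbb L$ that has degree at most $t$ and zero constant term. User $k$ stores
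\[
Y_k=\sum_{n=1}^Nf_n(\theta_{n,k})\in\mathbb L.
\]
Demands that are not full are served by sending the requested files. Fix a full demand $\bd$ and its solution $z$. It suffices to find an admissible space of dimension $\ell(N-\tau_t(\bd))$ over $\F_q$.

\emph{A subfield.} Let $P$ be the product of the primes $\pi_{n,k}$ with $n\ne d_k$. Let $\mathbb K$ be the subfield of $\mathbb L$ of order $Q=q^P$, and note that $Q>K$ because $P\ge2^K$. If $n\ne d_k$, then $\theta_{n,k}\in\mathbb K$. In contrast, $\theta_{d_k,k}$ has degree $\pi_{d_k,k}>t$ over $\mathbb K$, because this prime does not divide $P$. The degree $\lambda=[\mathbb L:\mathbb K]=\ell/P$ is a multiple of $b$. So $r_n=\lambda z_n$ is an integer in $[0,\lambda]$.

\emph{Polynomial spaces.} For $n\in[N]$ and $i\in[\lambda]$, put
\[
U_{n,i}=\{k: d_k\ne n,\ r_{d_k}<i\}.
\]
Let $\mathcal P_{n,i}$ be the space of polynomials over $\mathbb K$ of degree at most $t$ that vanish at $0$ and at $\theta_{n,k}$ for all $k\in U_{n,i}$. These points lie in $\mathbb K$, so $\dim_{\mathbb K}\mathcal P_{n,i}\ge\max\{0,t-|U_{n,i}|\}$. We claim that
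\begin{equation}
\sum_{i=1}^\lambda\dim_{\mathbb K}\mathcal P_{n,i}\ge\lambda-r_n.
\label{eq:dims}
\end{equation}
If $K-K_n<t$, each term is at least $1$. Otherwise, among the users not requesting $n$, let $U$ consist of $t$ users with the smallest values of $r_{d_k}$. Then $\max\{0,t-|U_{n,i}|\}=|\{k\in U:r_{d_k}\ge i\}|$. Summing over $i$ gives $\sum_{k\in U}r_{d_k}$, which is at least $\lambda-r_n$ by \eqref{eq:LP}. This proves \eqref{eq:dims}. For each $n$, choose subspaces $\mathcal Q_{n,i}\subseteq\mathcal P_{n,i}$ whose dimensions add up to exactly $\lambda-r_n$.

\emph{Multipliers.} Let $\mathcal B_n$ be the $\mathbb K$-space of tuples of polynomials $(\varphi_i+c_i)_{i\in[\lambda]}$, where $\varphi_i\in\mathcal Q_{n,i}$, $c_i\in\mathbb K$, and $c_i=0$ for $i>r_n$. As the $\varphi_i$ have zero constant term, $\dim_{\mathbb K}\mathcal B_n=\lambda$. We claim that there are $\omega_1,\dots,\omega_\lambda\in\mathbb L$ such that
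\begin{equation}
\sum_{i=1}^\lambda\omega_i\psi_i(\theta_{d_k,k})\ne0\quad\text{for all $k\in[K]$ and all nonzero $(\psi_i)\in\mathcal B_{d_k}$.}
\label{eq:generic}
\end{equation}
Choose the $\omega_i$ independently and uniformly. No nonzero polynomial over $\mathbb K$ of degree at most $t$ vanishes at $\theta_{d_k,k}$. Hence each sum in \eqref{eq:generic} is uniform on $\mathbb L$, and is zero with probability $Q^{-\lambda}$. Tuples that are $\mathbb K$-multiples of each other define the same event. The probability that \eqref{eq:generic} fails is thus at most
\[
K\cdot\frac{Q^\lambda-1}{Q-1}\cdot Q^{-\lambda}<1.
\]
Fix multipliers satisfying \eqref{eq:generic}.

\emph{The admissible space.} Let $V$ consist of the libraries
\[
f_n=\sum_{i=1}^\lambda\omega_i\varphi_{n,i}\quad(n\in[N]),\qquad\varphi_{n,i}\in\mathcal Q_{n,i}.
\]
For such a library,
\[
Y_k=\sum_{i=1}^\lambda\omega_i\big(\varphi_{d_k,i}(\theta_{d_k,k})+c_{k,i}\big),\qquad
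c_{k,i}=\sum_{n\ne d_k}\varphi_{n,i}(\theta_{n,k})\in\mathbb K.
\]
If $i>r_{d_k}$, then $k\in U_{n,i}$ for every $n\ne d_k$, and so $c_{k,i}=0$. Thus $(\varphi_{d_k,i}+c_{k,i})_i\in\mathcal B_{d_k}$. If $Y_k=0$, this tuple is zero by \eqref{eq:generic}. Comparing constant terms, all $c_{k,i}$ and all $\varphi_{d_k,i}$ then vanish, and $f_{d_k}=0$. Hence $V$ is admissible.

Every file is requested, so the same argument shows that the zero library arises only when all $\varphi_{n,i}$ are zero. Therefore $\dim_{\F_q}V=P\sum_n(\lambda-r_n)=\ell(N-\tau_t(\bd))$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Error Correcting Schemes over All Prefetching Schemes}
We now combine the bounds with the constructions. First we record the best delivery, linear or not, for $\cM_{\CFL}$. The CFL caches are jointly independent of any $N-1$ files. So, for a list of $N_e$ users with distinct requests, $A=FN_e$ if the demand is not full. If it is full, $A\ge N(F-m)$ by \eqref{eq:tele}. Lemma \ref{lem:clique} and concatenation therefore give
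\begin{equation}
L(\cM_{\CFL},\bd,\delta)=\widetilde N_q[\kappa(\bd),2\delta+1]\qquad\text{for all $q$, $\delta$, $\bd$ and $M\le1/K$.}
\label{eq:cflexact}
\end{equation}

\begin{thm}
\label{thm:main}
Let $2\le N\le K$, and suppose that $\delta=0$ or $q\ge NF+2\delta$.

(a) Let $M\le1/K$. If $S(K,N)\ge(N-1)S(K,N-1)$, and in particular if $K\ge2N\ln N$, then CFL prefetching is optimal and
\[
R^*(\delta)=\E[N_e]-Np_NM+\frac{2\delta}F.
\]
If $S(K,N)<(N-1)S(K,N-1)$ and $m\ge N$, then $R^*(\delta)$ is strictly smaller than this value, and CFL prefetching is not optimal.

(b) Let $K\ge8N\ln K$ and let $t$ be an integer with $K-K/(6N)\le t<K$. More generally, let $N,K$ be arbitrary and let $t$ be regular. Suppose that $M=1/t$, or that $t=K-1$ and $M$ is any rational number in $[1/K,1/(K-1)]$. There is an integer $F_0=F_0(N,K,M)$ such that, whenever $F_0$ divides $F$,
\[
R^*(\delta)=\E[N_e]-Np_NM+\big((t+1)M-1\big)C_t+\frac{2\delta}F.
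\]
The right side is a lower bound for all other $F$ as well.

Both displayed minima are attained by linear schemes.
\end{thm}
\begin{IEEEproof}
Consider any prefetching scheme and a $\delta$-error correcting delivery of length $L$ for $\bd$. Since $m<F$, confusable libraries exist, and so $L>2\delta$. Let $T_{\bd}$ be the broadcast with its last $2\delta$ symbols deleted. It still separates confusable libraries, so \eqref{eq:decode} holds and $J(\bd)\le L-2\delta$. The lower bounds follow from Theorem \ref{thm:balance} with $c=1$, Theorem \ref{thm:beyond} and Lemma \ref{lem:regular}.

All our noiseless deliveries have length at most $NF$. By \eqref{eq:codes}, they become $\delta$-error correcting at the cost of $2\delta$ transmissions. It remains to specify them. In (a), use $\cM_{\CFL}$. In (b) with $M=1/t$, use Theorem \ref{thm:scheme}, and note that $\ell=m=(t+1)m-F$. In (b) with $t=K-1$, use $F-(K-1)m$ CFL blocks and one block from Theorem \ref{thm:scheme} with $\ell=Km-F$, omitted if $\ell=0$. The file lengths of these blocks add up to $F$, and their cache sizes to $m$. In both cases the mean length is $FR_{\CFL}(M)+\ell C_t$. The ratio $\ell/F$ is a fixed rational number, so $m$ is an integer and $\ell_0$ divides $\ell$ whenever $F$ is a multiple of a suitable $F_0$.

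For the second claim in (a), replace $N$ CFL blocks by one GV block and $K$ uncached symbols of each file. This preserves $F$ and $m$. The mean saving of these blocks changes from $N^2p_N$ to $(N^2-1)p_N+(N-1)p_{N-1}$, an increase of $(N-1)p_{N-1}-p_N>0$. By \eqref{eq:cflexact} and the Singleton bound, no delivery for $\cM_{\CFL}$ is shorter than $\kappa(\bd)+2\delta$. So $\cM_{\CFL}$ is not optimal.
\end{IEEEproof}

\begin{cor}
\label{cor:binary}
Let $q=2$ and $\delta\ge1$. Suppose that $N,K,M,F$ satisfy the hypotheses of the first claim of Theorem \ref{thm:main}(a), or those of Theorem \ref{thm:main}(b) with $F_0$ dividing $F$. Then
\[
R^*(\delta)=R^*(0)+\frac{\delta\log_2F}{F}+O\Big(\frac1F\Big),
\]
where $R^*(0)$ is given by that theorem and the implied constant depends only on $N$ and $\delta$.
\end{cor}
\begin{IEEEproof}
For the upper bound, concatenate with the BCH codes of \eqref{eq:codes}. For the lower bound, let $T_{\bd}$ be the broadcast plus an independent error that is uniform among the vectors of weight $\delta$. Then \eqref{eq:decode} holds, and
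\[
J(\bd)\le L-\log_2\binom L\delta\le L-\delta\log_2\frac L\delta.
\]
Since $M\le1/2$, Lemma \ref{lem:clique} gives $L\ge F-m\ge F/2$. Hence $L\ge J(\bd)+\delta\log_2(F/(2\delta))$. Finally, $\E J\ge FR^*(0)$ by Theorems \ref{thm:balance} and \ref{thm:beyond}.
\end{IEEEproof}

For $M\le1/K$, Lemma \ref{lem:clique} also gives results for all field sizes and all numbers of errors.

\begin{thm}
\label{thm:allq}
Let $q$ and $\delta$ be arbitrary and $M\le1/K$. Suppose that $S(K,N)\ge(\delta+1)(N-1)S(K,N-1)$, which holds if $K\ge N\ln((\delta+1)N^2)$. Then \eqref{eq:source} is the minimum average rate over all linear schemes. Over all schemes,
\[
\E\,\widetilde N_q[\kappa(\bd),2\delta+1]-2\le FR^*(\delta)\le\E\,\widetilde N_q[\kappa(\bd),2\delta+1].
\]
\end{thm}
\begin{IEEEproof}
The upper bounds come from $\cM_{\CFL}$ and concatenation. For the lower bounds, fix any scheme and put $f(k)=\widetilde N_q[k,2\delta+1]$. Draw $\bd$ and a list of users as in the proof of Theorem \ref{thm:balance}. By Lemma \ref{lem:clique}, $L\ge f(\lfloor A\rfloor)$, and here $\lfloor A\rfloor\ge1$. We have $A\ge\kappa$ for full demands and $A\le\kappa$ for the others. Since $\kappa$ is an integer, Lemma \ref{lem:step} gives
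\[
L\ge\begin{cases}
f(\kappa)+(A-\kappa)-1&\text{if }N_e=N,\\
f(\kappa)-(\delta+1)(\kappa-A)-(\delta+1)&\text{if }N_e<N.
\end{cases}
\]
Take expectations and apply Theorem \ref{thm:balance} with $c=\delta+1$. The result is
\[
\E L\ge\E f(\kappa)-p_N-(\delta+1)(1-p_N)\ge\E f(\kappa)-2.
\]

In a linear scheme, the delivery maps the subspace of Lemma \ref{lem:clique} onto a linear code of dimension $A$ and distance at least $2\delta+1$. So we may take $f(k)=N_q[k,2\delta+1]$. As $A$ is now an integer, the rounding terms $-1$ and $-(\delta+1)$ disappear, and $\E L\ge\E f(\kappa)$.
\end{IEEEproof}

\begin{cor}
\label{cor:peak}
Let $q$ and $\delta$ be arbitrary. Suppose that $M\le1/K$, or that $K=N$, $M\le1/(N-1)$ and $N$ divides $F$. Then
\[
R^*_{\mathrm{worst}}(\delta)=\frac{\widetilde N_q[\kappa_{\mathrm{worst}},2\delta+1]}F,\qquad
\kappa_{\mathrm{worst}}=N(F-m)+\max\Big\{0,\,m-\frac FN\Big\}.
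\]
The minimum over linear schemes is given by the same formula with $N_q$ in place of $\widetilde N_q$.
\end{cor}
\begin{IEEEproof}
By \eqref{eq:budget} with $t=N-1$ and monotonicity, $e_{N-1}=y_{N-1}\ge m-F/N$. Thus $\bar A_N\ge\kappa_{\mathrm{worst}}$ by \eqref{eq:Abar}, and some full demand has a list of users with $A\ge\kappa_{\mathrm{worst}}$. Lemma \ref{lem:clique} gives both lower bounds.

For $M\le1/K$, all lengths $\kappa(\bd)$ are at most $N(F-m)$. For $K=N$ and $M>1/N$, use $F-(N-1)m$ CFL blocks and $m-F/N$ GV blocks. The noiseless length is $\kappa_{\mathrm{worst}}$ if $N_e\ge N-1$, and at most $(N-2)F\le\kappa_{\mathrm{worst}}$ otherwise. Concatenation completes the proof.
\end{IEEEproof}

The case $\delta=0$ of Corollary \ref{cor:peak} is due to \cite{CFL,GV}. We end with one example for each part of Theorem \ref{thm:main}.

\begin{exmp}
For $N=3$, the condition in Theorem \ref{thm:main}(a) fails for $K=3,4,5$; for instance, $S(5,3)=25<30=2S(5,2)$. It holds for $K=6$, since $90\ge62$, and for all $K\ge7>6\ln3$.

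Take $K=4$, $F=12$ and $m=3$, as in an example of \cite{KTR}. For $N_e=3,2,1$, the noiseless lengths are $27,24,12$ with CFL prefetching. They are $28,22,12$ with one GV block and four uncached symbols per file. With binary shortened Hamming codes, the single error correcting lengths are $33,29,17$ and $34,27,17$ respectively. (The value $N_2[27,3]=33$ is given as $42$ in \cite{KTR}.) The three cases have probabilities $36/81$, $42/81$ and $3/81$, so changing the prefetching saves $16/27$ of a transmission on average.
\end{exmp}

\begin{exmp}
Let $N=2$ and $K=6$. Then $\E[N_e]=63/32$ and $p_2=31/32$. By Example \ref{ex:26} and \eqref{eq:CK}, $t=5$ is regular and $C_5=3/80$. For $q$ and $F$ as in Theorem \ref{thm:main},
\[
R^*(\delta)=\frac{63}{32}-\frac{31}{16}M+\frac3{80}\max\{0,6M-1\}+\frac{2\delta}F,\qquad0\le M\le\frac15.
\]
\end{exmp}

\section{Conclusion}
For large fields or a noiseless link, we found the threshold at which CFL prefetching minimizes the average rate among all schemes. For $K\ge8N\ln K$ and suitable file lengths, we also found the minimum on the next memory interval and at $\lfloor K/(6N)\rfloor$ points $M=1/t$, using a scheme that aligns interference over a subfield. Three questions remain open: the minimum below the Stirling threshold, the minimum between consecutive points $1/t$ above $1/(K-1)$, and whether the very large file length in Theorem \ref{thm:scheme} is necessary.

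\end{document}
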